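# Settled Levels: A Short Proof of Exactness for Replica Exchange on Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time control draws samples from a tilt $\pi_0\propto G_0\,p_0$ of the output law $p_0$ of a fixed generative sampler. The ENCORE algorithm of Yu et al. (2026) does this by exchanging stored trajectories. Its main theorem gives the invariant law and rejection rates, proves uniform ergodicity for weights bounded above and below, and characterises the maximal restart rate. We give a short, self-contained proof of the whole theorem from two elementary properties of one exchange: its accepted part is symmetric, and it contains a rejection sampler. The second property passes exact samples down the ladder, and the first keeps them exact once they have arrived. The argument needs no lower bound on the weights and improves the convergence constant. Without local moves, the remaining upper bound is necessary up to null sets.

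## 1 Introduction

A pretrained diffusion model is often required to respect a reward, an observation or a constraint that played no part in its training. Each of these tasks asks for samples from

$$\pi_0(\mathrm dx)\propto G_0(x)\,p_0(\mathrm dx),$$

where the model can simulate $p_0$ and the user can evaluate $G_0\ge0$.

Replica exchange (Geyer, 1991; Syed et al., 2022) links such a target to a tractable reference through a ladder of distributions. For a diffusion sampler, the acceptance probability involves intractable marginals. Yu et al. (2026) remove them by storing a partial trajectory at every level. Their Theorem 3.1 establishes that the resulting algorithm, ENCORE, is exact.

Their proof treats invariance and convergence by separate methods. Invariance comes from a reversible-jump calculation (Green, 1995). For convergence, they represent the chain as a function of independent noise and construct an event on which every exchange is accepted. They then follow each replica until it is discarded, and apply Doeblin's theorem to the law that remains. Forcing every acceptance requires two-sided bounds on the weights.

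We obtain both conclusions from one lemma. The idea is to record only *which levels hold independent exact samples*. The reference level supplies such samples, and an exchange moves one down by rejection sampling. An exchange between two exact samples preserves their law whether or not it is accepted. Exact samples therefore accumulate from the bottom until they fill the ladder (Figure 1). The complete proof is in Appendix A and quotes no result from Markov chain theory.

| level \ iteration | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 4 (reference) | ● | · | ● | · | ● | · | ● | · | ● |
| 3 | · | ● | · | ● | · | ● | · | ● | ● |
| 2 | · | · | ● | · | ● | · | ● | ● | ● |
| 1 | · | · | · | ● | · | ● | ● | ● | ● |
| 0 (target) | · | · | · | · | ● | ● | ● | ● | ● |

*Figure 1: The convergence proof for $N=4$. Discs mark levels that hold independent exact samples.*

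## 2 Background

We recall the setting of Yu et al. (2026), writing $P_n,Q_n,w_n,R_n$ for their $P_{n-1|n},Q_{n-1|n},w_{n-1|n},P_{n|n-1}$.

### 2.1 Samplers and Tilted Path Laws

On a standard Borel space, the sampler draws $x_N\sim\eta$ and then $x_{n-1}\sim P_n(\cdot\mid x_n)$ for $n=N,\dots,1$. Let $\mathbf p_n$ be the law of the path $(x_N,\dots,x_n)$ and $p_n$ the law of $x_n$. The time reversal $R_n$ is defined by

$$p_n(\mathrm dx)\,P_n(\mathrm dy\mid x)=p_{n-1}(\mathrm dy)\,R_n(\mathrm dx\mid y).\tag{1}$$

Take potentials $G_n\ge0$ with $G_N\equiv1$ and $Z_n:=\int G_n\,\mathrm dp_n\in(0,\infty)$, and set

$$\pi_n:=\frac{G_n\,p_n}{Z_n},\qquad \boldsymbol\pi_n:=\frac{G_n(x_n)\,\mathbf p_n}{Z_n},\qquad \Pi:=\boldsymbol\pi_N\otimes\dots\otimes\boldsymbol\pi_0 .$$

Thus $\boldsymbol\pi_N=\eta$, and the last state of a path drawn from $\boldsymbol\pi_n$ has law $\pi_n$.

Each proposal kernel $Q_n$ comes with a measurable weight $w_n$, taking values in $[0,\infty)$, such that

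$$G_{n-1}(y)\,P_n(\mathrm dy\mid x)=w_n(x,y)\,G_n(x)\,Q_n(\mathrm dy\mid x).\tag{2}$$

This is the definition $w_n=(G_{n-1}/G_n)\,\mathrm dP_n/\mathrm dQ_n$ with its denominators cleared. It allows deterministic kernels. For a path $u=(x_N,\dots,x_{n-1})$, write $w_n(u):=w_n(x_n,x_{n-1})$, and let $Tu$ be $u$ without its last state.

### 2.2 The ENCORE Chain

Level $n$ holds a path $(x_N,\dots,x_n)$. Iteration $m$ has three stages.

1. **Refresh.** Replace level $N$ by an independent draw from $\eta$.
2. **Exchange.** The pairs $(n-1,n)$ with $n\equiv m\pmod 2$ are *active*, and are updated independently. Let $v$ be the path at level $n-1$, and let $u$ be the path at level $n$ extended by one step of $Q_n$. With probability
$$\alpha(u,v):=\min\{1,\ w_n(u)/w_n(v)\},$$
read as $1$ when $w_n(v)=0$, levels $(n,n-1)$ receive $(Tv,u)$. Otherwise they keep $(Tu,v)$.
3. **Local moves (optional).** Independently at each level $n$, apply a $\boldsymbol\pi_n$-invariant kernel.

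The last state at level $0$ is then recorded. We write $\mu_k$ for the law of the ladder after $k$ iterations. The chain is *uniformly ergodic* if $\sup_{\mu_0}\mathrm{TV}(\mu_k,\Pi)$ decays geometrically.

The pseudocode of Yu et al. describes the local move as $\pi_n$-invariant, while their proof takes it to be $\boldsymbol\pi_n$-invariant. We follow the proof, since a $\pi_n$-invariant update of the last state can destroy its dependence on the stored prefix.

### 2.3 Rejections, Restarts and the Doob Relations

Let $r_n:=1-\mathbb E[\alpha]$ be the rejection rate of exchange $(n-1,n)$ when the ladder has law $\Pi$. For two laws $p,q$, put $r(p,q):=\mathrm{TV}(p\otimes q,\,q\otimes p)$. As in the original theorem, $\tau$ denotes

$$\tau:=\Big(2+2\sum_{n=1}^N\frac{r_n}{1-r_n}\Big)^{-1},\tag{3}$$

which is the restart rate in the efficient local exploration model of Syed et al. (2022).

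The *Doob relations* hold at level $n$ if there is a constant $c_n>0$ such that, for $\pi_n$-almost every $x$,

$$P_nG_{n-1}(x)=c_n\,G_n(x),\qquad Q_n(\mathrm dy\mid x)=\frac{G_{n-1}(y)\,P_n(\mathrm dy\mid x)}{P_nG_{n-1}(x)}.\tag{4}$$

Here $P_nG_{n-1}(x):=\int G_{n-1}(y)P_n(\mathrm dy\mid x)$. The constant is allowed, as in Yu et al. (2026, App. A.2), because rescaling a potential does not change the algorithm.

## 3 Methods

### 3.1 Exactness from a Single Exchange

The following is Theorem 3.1 of Yu et al. (2026), with the lower bound on the weights removed from part (b).

**Theorem 3.1.**

**(a)** *Every iteration preserves $\Pi$, and under $\Pi$ the recorded state has law $\pi_0$. With both arguments read as laws of $(x_n,x_{n-1})$,*
$$r_n=r\big(\pi_{n-1}\otimes R_n,\ \pi_n\otimes Q_n\big).$$

**(b)** *If $w_n\le\overline w_n<\infty$ for every $n$, the chain is uniformly ergodic. For every initial law,*
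$$\mathrm{TV}(\mu_k,\Pi)\le(1-\varepsilon)^{\lfloor k/(2N+2)\rfloor},\qquad \varepsilon:=\prod_{n=1}^N\varepsilon_n^{\,n},\qquad \varepsilon_n:=\frac{Z_{n-1}}{Z_n\,\overline w_n}\in(0,1].$$

**(c)** *$\tau=1/2$ if and only if the Doob relations (4) hold at every level.*

The proof is in Appendix A. It rests on two pointwise facts:

$$w_n(v)\,\alpha(u,v)=\min\{w_n(u),w_n(v)\},\qquad\quad \alpha(u,v)\ge w_n(u)/\overline w_n .\tag{5}$$

The first expression is symmetric in $u$ and $v$, which gives (a) and (c). The lower bound in the second does not involve $v$, and is the acceptance probability of a rejection sampler for $\boldsymbol\pi_{n-1}$. Together with the symmetry, it gives (b).

### 3.2 Bounds on the Weights

For weights in $[\underline w_n,\overline w_n]$, the original proof gives the bound in (b) with $\prod_n(\underline w_n/\overline w_n)^{N+1}$ in place of $\varepsilon$. The ratio $Z_{n-1}/Z_n$ is the mean of $w_n$ under $\pi_n\otimes Q_n$. Our constant therefore replaces the smallest weight by the mean weight, and the exponent $N+1$ by $n$.

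Part (b) also covers hard constraints. Suppose that $Q_n=P_n$ and that the intermediate potentials lie between positive constants. Then any bounded $G_0$ is allowed, including an indicator, for which $w_1$ can vanish. The upper bound cannot be dropped in the same way.

**Proposition 3.2.** *Suppose there are no local moves and some $w_n$ is not essentially bounded under $\pi_n\otimes Q_n$. Then $\sup_{\mu_0}\mathrm{TV}(\mu_k,\Pi)=1$ for every $k$.*

This is proved in Appendix B and is not needed for Theorem 3.1.

### 3.3 Related Work

**Replica exchange on paths.** The algorithm and the theorem are due to Yu et al. (2026), whose proof is the only earlier one we know. Our identity (6) is their size-biasing lemma, derived again in one line, and the integral in (8) also appears in their work. Our proofs of (a) and (c) shorten theirs: a single symmetric measure replaces the reversible-jump ratio and the separate swap lemma, and (c) is read directly from (2). The new argument is the proof of (b). The total-variation form of the rejection rate was given by Zhang et al. (2026) for the non-equilibrium exchanges of Ballard and Jarzynski (2009). Liang (2003) had earlier used exchanges between levels of different dimension.

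**Convergence of parallel tempering.** Miasojedow et al. (2013) prove geometric ergodicity with random-walk Metropolis local moves. Surjanovic et al. (2024) obtain uniform rates for the target marginal under efficient local exploration. Forré (2026) gives a direct proof of convergence without a rate. Theorem 3.1(b) concerns the whole ladder and assumes nothing about how well the local moves mix.

**Sources of the technique.** Proving invariance through the symmetry of the accepted part is standard (Tierney, 1998). For $N=1$ the exchange is an independence sampler. In that case the inequality in (5), its link with rejection sampling and the necessity of bounded weights are classical (Tierney, 1994; Liu, 1996; Mengersen and Tweedie, 1996). Growing a set of exactly distributed coordinates is the idea behind the top-to-random shuffle analysis of Aldous and Diaconis (1986) and the randomness recycler of Fill and Huber (2000). The final iteration of the bound is Doeblin's argument. Our contribution is to observe that the even–odd schedule lets these ideas combine, because it never pairs one of our exact samples with an arbitrary replica above it.

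## 4 Limitations and Future Work

The constant $\varepsilon$ is a product of $N(N+1)/2$ factors, so it can be very small on a long ladder, and we do not claim that it is sharp. Part (c), like the original, concerns the expression (3), whose interpretation as a restart rate relies on efficient local exploration. We do not treat the separate diffusion-limit result of Yu et al. (2026, Theorem 3.2). A natural next step is to find conditions on the weights alone that give mixing times polynomial in $N$.

## A Derivations and Proofs

### A.1 One Exchange

Fix $n$, and put $\nu:=\boldsymbol\pi_n\otimes Q_n$ and $h:=(Z_n/Z_{n-1})\,w_n$. Multiplying (2) by $\mathbf p_n/Z_{n-1}$ gives

$$\boldsymbol\pi_{n-1}=h\,\nu.\tag{6}$$

In particular $\int h\,\mathrm d\nu=1$. We say that a measure *dominates* another if it is at least as large on every measurable set.

**Lemma A.1 (One exchange).**

*(i) The exchange $(n-1,n)$ preserves $\boldsymbol\pi_n\otimes\boldsymbol\pi_{n-1}$.*

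*(ii) Suppose $w_n\le\overline w_n$. For every path $v$, the exchange sends $\boldsymbol\pi_n\otimes\delta_v$ to a law dominating $\varepsilon_n\,\delta_{Tv}\otimes\boldsymbol\pi_{n-1}$.*

*Proof.* (i) By (6), the pair $(u,v)$ has law $\nu\otimes h\nu$. By (5), the accepted part of this law is

$$\min\{h(u),h(v)\}\,\nu(\mathrm du)\,\nu(\mathrm dv).\tag{7}$$

This measure is symmetric. Swapping $u$ and $v$ on acceptance therefore preserves the law of $(u,v)$, and hence that of $(Tu,v)$.

(ii) By (5) and (6), the accepted part of the law of $u$ is

$$\alpha(u,v)\,\nu(\mathrm du)\ \ge\ \varepsilon_n\,h(u)\,\nu(\mathrm du)=\varepsilon_n\,\boldsymbol\pi_{n-1}(\mathrm du),$$

and acceptance produces $(Tv,u)$. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Part (a): the invariant law and rejections

The exchanges preserve $\Pi$ by Lemma A.1(i). The refresh and the local moves preserve it by definition. Under $\Pi$, the last state at level $0$ has law $\pi_0$.

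Let $a$ and $b$ be the laws of the last two states under $\nu$ and $\boldsymbol\pi_{n-1}$. Then $a=\pi_n\otimes Q_n$, and multiplying (1) by $G_{n-1}(y)/Z_{n-1}$ shows that $b=\pi_{n-1}\otimes R_n$. Since $h$ depends only on these two states, (6) gives $b=ha$. The measure (7) has mass $1-r_n$, and $\min\{s,t\}=\frac12(s+t-|s-t|)$, so

$$r_n=\tfrac12\iint|h(z)-h(z')|\,a(\mathrm dz)\,a(\mathrm dz')=\mathrm{TV}(b\otimes a,\ a\otimes b).\tag{8}$$

∎

#### A.2.2 Part (b): filling the ladder

Call a law on the ladder *settled on* $S\subseteq\{0,\dots,N\}$ if it equals $\big(\bigotimes_{n\in S}\boldsymbol\pi_n\big)\otimes\rho$ for some law $\rho$ of the other levels. It is then also settled on every subset of $S$. The moves act on such a law as follows.

- The refresh adds $N$ to $S$, and the local moves keep $S$.
- An exchange with neither level in $S$ keeps $S$. So does an exchange with both levels in $S$, by Lemma A.1(i).
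- If $n\in S$ and $n-1\notin S$, the law after their exchange dominates $\varepsilon_n$ times a law settled on $(S\setminus\{n\})\cup\{n-1\}$. To see this, condition on the levels outside $S$, apply Lemma A.1(ii), and integrate over $\rho$. We say that $n$ *descends*.

Markov kernels preserve domination, so these rules can be applied in succession, and the factors multiply.

*The schedule.* Any block of $2N+2$ consecutive iterations contains $2N+1$ consecutive ones that can be renumbered $m=-N,\dots,N$ without changing parity. Start the block from any law. We claim that, just after the refresh of iteration $m$, the rules give the set shown in Figure 1,

$$S_m:=\{0,\dots,N\}\cap\Big(\{n:n<m\}\cup\{|m|,\ |m|+2,\ |m|+4,\dots\}\Big).$$

The refresh of iteration $-N$ gives $S_{-N}=\{N\}$. Suppose the claim holds at some $m<N$.

- If $m<0$, the levels $|m|,|m|+2,\dots$ all descend. The other active pairs lie outside $S_m$.
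- If $m\ge0$, the levels $m+2,m+4,\dots$ all descend. The other active pairs lie inside $\{0,\dots,m\}\subseteq S_m$.

In both cases we reach $S_{m+1}\setminus\{N\}$, and the next refresh supplies $N$. This proves the claim.

Level $n$ descends exactly $n$ times, at $m=-n,-n+2,\dots,n-2$, so the total factor is $\varepsilon$. The only law settled on $S_N=\{0,\dots,N\}$ is $\Pi$, and the remaining moves preserve it. Hence the law at the end of the block dominates $\varepsilon\Pi$.

*Iteration.* A block therefore sends any mixture $(1-\delta)\Pi+\delta\mu$ to a mixture of the same form with $\delta(1-\varepsilon)$ in place of $\delta$. Starting from $\delta=1$, and using invariance for a final incomplete block, we obtain $\mu_k=(1-\delta_k)\Pi+\delta_k\mu'$ for some law $\mu'$, where $\delta_k=(1-\varepsilon)^{\lfloor k/(2N+2)\rfloor}$. Thus $\mathrm{TV}(\mu_k,\Pi)\le\delta_k$. ∎

#### A.2.3 Part (c): constant weights

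By (3), $\tau=1/2$ if and only if every $r_n$ vanishes. By (8), $r_n=0$ if and only if $w_n$ equals a constant $c_n$ almost everywhere under $\pi_n\otimes Q_n$. This constant is positive because $\int h\,\mathrm d\nu=1$. Since $G_n>0$ holds $\pi_n$-almost everywhere, (2) makes the condition equivalent to

$$G_{n-1}(y)\,P_n(\mathrm dy\mid x)=c_n\,G_n(x)\,Q_n(\mathrm dy\mid x)\qquad\text{for $\pi_n$-almost every }x.$$

Two non-zero finite measures are equal exactly when their masses agree and their normalisations agree. These are the two relations in (4). ∎

## B Necessity of the Upper Bound

*Proof of Proposition 3.2.* Fix such an $n$, with $h$ and $\nu$ as in Appendix A.1. Every path at levels $0,\dots,n-1$ has coordinates $(x_n,x_{n-1})$, so $h$ can be evaluated on it. For $t>0$, let $A_t$ be the set of ladders in which at least one of these paths has $h>t$. By (6),

$$\Pi(A_t)\ \ge\ \boldsymbol\pi_{n-1}(h>t)\ \ge\ t\,\nu(h>t)\ >\ 0 .$$

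Since $h$ is finite, $\Pi(A_t)\to0$ as $t\to\infty$.

Exchanges among levels $0,\dots,n-1$ only permute these values of $h$. The refresh and the exchanges among levels $n,\dots,N$ leave them unchanged. Leaving $A_t$ therefore requires an accepted exchange $(n-1,n)$ with $h(v)>t$. By (7), the stationary probability of this at a given iteration is at most

$$\iint h(u)\,\mathbf 1\{h(v)>t\}\,\nu(\mathrm du)\,\nu(\mathrm dv)=\nu(h>t)\le\Pi(A_t)/t .$$

For $\mu_0=\Pi(\cdot\mid A_t)$, a union bound over $k$ iterations gives $\mu_k(A_t)\ge1-k/t$. Hence $\mathrm{TV}(\mu_k,\Pi)\ge1-k/t-\Pi(A_t)$, which tends to $1$ as $t\to\infty$. ∎
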